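# Identification of Analytic Nonlinear Dynamical Systems from Noisy Measurements: Optimal Rates and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the identification of linearly parameterized nonlinear systems whose states are seen only through additive sensor noise. For exactly observed states, Musavi, Guo, Dullerud and Li showed that non-active exploration gives error $O(T^{-1/2})$ when the features are real-analytic and the noises are bounded. We prove that this rate remains attainable under every bounded sensor noise, however large or smooth. If each state is read twice, none of the noise laws needs to be known. We give a least-squares estimator and an uncertainty set that attain this rate, which is optimal.

We then show that analyticity and boundedness are both sharp. If the derivative bounds that define analyticity are relaxed arbitrarily slowly, the minimax error can fail to decay at any polynomial rate. The same happens for entire features if the sensor noise is Gaussian, or has arbitrarily thin unbounded tails.

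## 1 Introduction

A stable linear system can be learned from one trajectory with i.i.d. inputs at rate $\tilde O(T^{-1/2})$. This holds whether its state is measured exactly (Simchowitz et al., 2018) or through a noisy sensor (Oymak and Ozay, 2019). For linearly parameterized nonlinear systems,
$$x_{t+1}=\theta_*\phi(x_t,u_t)+w_t,$$
such non-active exploration can fail (Mania et al., 2022). Musavi et al. (2024, 2026) proved that it succeeds for locally stable systems with real-analytic features and bounded, semi-continuous noises. Their guarantees for least-squares estimation (LSE) and set-membership estimation (SME) require exact states, and their 2024 paper leaves imperfect observations open.

Sensor noise changes the nature of the problem. Substituting a reading $y_t=x_t+v_t$ for $x_t$ gives LSE a bias that does not vanish. Since the law of $w_t$ is unknown, removing this bias is a deconvolution problem with an infinite-dimensional nuisance. Deconvolution is ill-posed, and the characteristic function of a bounded noise can have infinitely many real zeros and decay faster than every power. We therefore ask which nonlinear systems can still be learned at the parametric rate.

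**Contributions.** We show that every system considered by Musavi et al. can be, under any bounded i.i.d. sensor noise. More generally, the time average of any analytic function along the hidden trajectory can be recovered to accuracy $O(T^{-1/2})$. No mixing, no sensor-noise density and no condition on characteristic functions is needed. It suffices either to know the sensor law or to have two readings of each state. With neither, identification can be impossible.

We also show that neither of the two hypotheses can be weakened.

| Features | Sensor noise | Worst-case error |
|---|---|---|
| real-analytic | bounded | $T^{-1/2}$ |
| $l$-th derivative at most $2\,l!\,L_l^l$, for any given $L_l\to\infty$ | bounded | no polynomial rate |
| entire | Gaussian, or subject to any given positive tail bound | no polynomial rate |

The systems behind the last two rows are persistently excited, and LSE learns them at rate $T^{-1/2}$ from exact states. Thus both thresholds are caused by the sensor.

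**Related work.** The closest results concern errors-in-variables models. Taupin (2001) and Butucea and Taupin (2008) treat regression, and Dedecker et al. (2014) treat scalar stationary autoregressions under weak dependence. They minimize a deconvolved least-squares criterion, as we do. Their root-$T$ rates require a known noise density with a zero-free characteristic function. They also require weighted regression functions that are smoother than this density. Butucea and Taupin ask whether root-$T$ estimation is always possible. Theorem 5 and Remark 1 give a negative answer in the minimax sense.

The use of two readings goes back to Kotlarski (1967). Schennach (2004) derives root-$T$ rates from it under conditions on ratios of Fourier transforms. Zeros of characteristic functions are treated by Evdokimov and White (2012) for identifiability, and by Belomestny and Goldenshluger (2021) for density estimation. Kato et al. (2018) build confidence sets from a linear form of Kotlarski's identity, a device we also use.

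Ehrenpreis (1960) showed that real-analytic functions lie in the range of convolution with any nonzero compactly supported distribution. The known-law case of Theorem 1 is essentially a dual form of this fact. Our proof uses the minimum-modulus and Fourier–Laplace methods of that theory (Hörmander, 1983, Chapter 16) and extends the estimate to an unknown convolution kernel.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm. The Fourier transform of a compactly supported scalar or vector measure $\sigma$ on $\mathbb R^n$ is $\hat\sigma(\zeta)=\int e^{i\zeta\cdot x}\,d\sigma(x)$, for $\zeta\in\mathbb C^n$. We use the Hilbert norm
$$\|\sigma\|^2=\int_{\mathbb R^n}|\hat\sigma(\xi)|^2\prod_{j=1}^n\frac{d\xi_j}{\pi(1+\xi_j^2)}.$$
Probability measures have norm at most one, and $\|\sigma*\sigma'\|\le\|\sigma\|\sup_{\mathbb R^n}|\hat\sigma'|$. The point mass at $x$ is $\delta_x$.

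## 2 Problem Formulation and Preliminaries

Fix an order $k\ge1$ and consider
$$x_{t+k}=\theta_*\phi(z_t)+w_t,\qquad z_t=(x_t,\dots,x_{t+k-1},u_t,\dots,u_{t+k-1}),\tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $x_0=\dots=x_{k-1}=0$. The case $k=1$ is the model of Musavi et al. The learner sees the inputs and has one of two kinds of sensor.

- **Calibrated sensor.** It sees $y_t=x_t+v_t$, where $v_t$ has a known law $\nu$.
- **Uncalibrated sensor pair.** It sees $y_t=x_t+v_t$ and $y_t'=x_t+v_t'$, where the laws $\nu,\nu'$ are unknown and $\mathbb Ev_t=0$. The second sensor may be biased.

The inputs are $u_t=\pi_t+\eta_t$. Here $\pi_t$ is any measurable function of the states up to time $t$, the earlier inputs, and the readings up to time $t-k$. This includes i.i.d. inputs, perturbed state feedback and perturbed delayed output feedback.

### 2.1 Assumptions

**Assumption 1 (Analytic features).** The components of $\phi$ are known, linearly independent and real-analytic on $\mathbb R^{k(n_x+n_u)}$.

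**Assumption 2 (Noises).** The sequences $w,\eta,v,v'$ are i.i.d. and mutually independent, and $\mathbb Ew_t=0$. The laws of $w_t$ and $\eta_t$ are semi-continuous, meaning that they are not concentrated on Lebesgue-null sets.

To quantify semi-continuity, let $p_w=\int\min(1,\varrho_w)>0$, where $\varrho_w$ is the density of the absolutely continuous part of the law of $w_t$. Define $p_\eta$ in the same way.

Let $s_t=(z_t,x_{t+k})\in\mathbb R^d$ be the hidden window at time $t$. We write a generic window as $s=(z,x^+)$.

**Assumption 3 (Boundedness).** For a known $R$, almost surely $|s_t|,|w_t|,|v_t|,|v_t'|\le R$ for all $t$.

The bound on $s_t$ follows from the local input-to-state stability assumed by Musavi et al. We write $\mathcal P_n$ for the set of probability measures on the ball $\{|x|\le R\}\subset\mathbb R^n$.

**Example 1 (Pendulum with an angle sensor).** Eliminating the velocity from an Euler-discretized damped pendulum gives
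$$\alpha_{t+2}=\theta_1\alpha_{t+1}+\theta_2\alpha_t+\theta_3\sin\alpha_t+\theta_4u_t+w_t.$$
This is (1) with $k=2$. The velocity need not be measured.

## 3 Main Results

We first recover averages along the hidden trajectory. We then derive point and set estimators, and finally prove lower bounds.

### 3.1 Stable Recovery of Analytic Statistics

For $\lambda\in\mathcal P_{n_x}$, let $\lambda^\sharp$ be the law of a window with independent $\lambda$-distributed state entries and zero input entries. Thus the noise on a window has law $\nu^\sharp$. Define
$$D=\mathbb E\,\delta_{v_t-v_t'},\qquad B=\mathbb E\,[v_t\,\delta_{v_t-v_t'}],$$
and let $v\lambda$ denote the vector measure $v\,\lambda(dv)$. Independence gives $D*(v\nu)=B*\nu$, which is a form of Kotlarski's identity. For a calibrated sensor, set $\nu'=\delta_0$.

**Theorem 1 (Lipschitz stability of deconvolution).** *Fix $\nu,\nu'\in\mathcal P_{n_x}$ and a real-analytic function $\psi$ on $\mathbb R^d$. There is $C<\infty$ such that, for all $\mu,\mu'\in\mathcal P_d$ and $\lambda\in\mathcal P_{n_x}$,*
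$$\Big|\int\psi\,d(\mu-\mu')\Big|\le C\Big(\|\mu*\lambda^\sharp-\mu'*\nu^\sharp\|+\|D*(v\lambda)-B*\lambda\|\Big).\tag{2}$$

*Proof Sketch.* The characteristic function of a bounded noise has a convergent logarithmic integral. This lets us join the origin to a circle around any frequency by a contour on which that function is only subexponentially small, apart from a factor exponential in the imaginary part. Integrating Kotlarski's identity along the contour controls $\hat\lambda-\hat\nu$. The maximum principle then lets us divide by the transform of $\nu^\sharp$ across its zeros. Analyticity of $\psi$ gives an exponential gain in the frequency, which absorbs both losses. The full proof is in Appendix A. ∎

Let $\tilde s_t$ be $s_t$ with each state replaced by its reading $y$. With all sums over $0\le t<T$, put $\bar y=\frac1T\sum y_t$ and
$$M_T=\frac1T\sum\delta_{\tilde s_t},\qquad D_T=\frac1T\sum\delta_{y_t-y_t'},\qquad B_T=\frac1T\sum(y_t-\bar y)\,\delta_{y_t-y_t'}.$$
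The misfit of a candidate pair $(\lambda,\mu)\in\mathcal P_{n_x}\times\mathcal P_d$ is
$$J(\lambda,\mu)=\|\mu*\lambda^\sharp-M_T\|+\|D_T*(v\lambda)-B_T*\lambda\|.$$
For a calibrated sensor, we fix $\lambda=\nu$ and drop the second term. Given $\delta\in(0,1)$, define
$$\varepsilon=\sqrt{\frac{2\log((4k+10)/\delta)}{T}},\qquad \mathcal M_T=\big\{\mu:\ J(\lambda,\mu)\le(2k+2+11R)\varepsilon\text{ for some }\lambda\big\}.$$

**Theorem 2 (Recovery of hidden averages).** *Under Assumptions 2 and 3, the following holds with probability at least $1-\delta$. The measure $\mu_T=\frac1T\sum\delta_{s_t}$ belongs to $\mathcal M_T$, and for every real-analytic $\psi$,*
$$\sup_{\mu\in\mathcal M_T}\Big|\int\psi\,d\mu-\frac1T\sum_{t<T}\psi(s_t)\Big|\le C_\psi\,\varepsilon.$$
*The constant $C_\psi$ depends only on $\psi,R,k,\nu,\nu'$ and the dimensions.*

### 3.2 Non-asymptotic Bounds for LSE

Let $(\tilde\lambda_T,\tilde\mu_T)$ minimize $J$. A minimizer exists because $J$ is weakly continuous on a compact set. The *deconvolved LSE* is
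$$\hat\theta_T\in\arg\min_\theta\int|x^+-\theta\phi(z)|^2\,d\tilde\mu_T(z,x^+).$$
It has no bandwidth or regularization parameter. For a calibrated sensor, both steps are convex least-squares problems.

**Theorem 3 (Convergence rate under sensor noise).** *Under Assumptions 1–3, with either kind of sensor, there is a constant $C$ such that for $T\ge C\log(2/\delta)$, with probability at least $1-\delta$,*
$$|\hat\theta_T-\theta_*|\le C(1+|\theta_*|)\sqrt{\frac{\log(2/\delta)}{T}}.\tag{3}$$
*The constant depends only on $\phi,R,k,\nu,\nu'$, the dimensions and a lower bound on $p_wp_\eta$.*

In particular, the bound is uniform over policies and over all disturbance laws with $p_w$ bounded below.

### 3.3 Non-asymptotic Diameter Bounds for Uncertainty Sets

In the spirit of SME, we keep each parameter that is consistent with some plausible distribution of hidden windows. With $b_\phi=\max_{|z|\le R}|\phi(z)|$, let
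$$\Theta_T=\Big\{\theta:\ \Big|\int(x^+-\theta\phi(z))\phi(z)^\top d\mu\Big|\le Rb_\phi\varepsilon\ \text{ for some }\mu\in\mathcal M_T\Big\}.$$
This set is defined by known quantities only, although the constant in (3) is unknown to the learner.

**Theorem 4 (Coverage and diameter).** *Under Assumptions 1–3, for each $T$ there is an event of probability at least $1-\delta$ on which $\theta_*,\hat\theta_T\in\Theta_T$. If $T\ge C\log(2/\delta)$, then on this event $\operatorname{diam}(\Theta_T)$ is at most the right side of (3).*

Theorems 2–4 are proved in Appendix B.

### 3.4 Sharpness of the Assumptions

Consider the system with features $(f(x^1),x^2)$ and one unknown parameter $\vartheta\in[0,1]$:
$$x^1_{t+1}=w^1_t,\qquad x^2_{t+1}=w^2_t,\qquad x^3_{t+1}=f(x^1_t)+\vartheta x^2_t+w^3_t.\tag{4}$$
Here $f$ is known and $f(0)=0$. The system is input-to-state stable, since it forgets its initial state in two steps. We give the learner both kinds of side information: it has two readings, and all sensor-noise coordinates are independent with a known symmetric density $q$.

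Call $(f,q)$ *hard* if there is a family $\mathcal W$ of centered disturbance laws, with a common bounded support and $\inf_{\mathcal W}p_w>0$, that has two properties.

1. LSE from exact states has error $O(\sqrt{\log(2/\delta)/T})$ with probability $1-\delta$ for large $T$, uniformly over $\vartheta$ and $\mathcal W$.
2. For every $\alpha>0$, there are infinitely many $T$ such that every estimator based on the readings satisfies
$$\sup_{\vartheta\in[0,1]}\ \sup_{\mathcal W}\ \mathbb P\big(|\hat\vartheta_T-\vartheta|\ge T^{-\alpha}\big)\ge\tfrac13 .$$

By Theorem 3, no pair with analytic $f\not\equiv0$ and compactly supported $q$ is hard.

**Theorem 5 (Analyticity and boundedness are sharp).** *Fix $v_0>0$.*

*(a) For every sequence $1\le L_l\to\infty$, there is a hard pair with $q$ supported in $[-v_0,v_0]$ and $\sup_{\mathbb R}|f^{(l)}|\le2\,l!\,L_l^l$ for all $l\ge1$.*

*(b) For every centered Gaussian density $q$, there is an entire $f$ such that $(f,q)$ is hard.*

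*(c) For every nonincreasing $H:[v_0,\infty)\to(0,1]$, there is a hard pair with $f$ entire and $\int_{|v|>r}q\le H(r)$ for all $r\ge v_0$.*

A bounded sequence $L_l$ in (a) would force $f$ to be analytic. The choice $L_l=\log(e+l)$ shows that even quasi-analytic features can be hard. The proof is in Appendix C.

Finally, neither the rate nor the side information can be improved in general.

**Proposition 1.** *There are systems satisfying Assumptions 1–3 with the following properties.*

*(i) The disturbance is uniform, all noise laws are known and there are two readings. Yet for every $T$, every estimator errs by at least $1/(14\sqrt T)$ with probability at least $1/3$ at one of two parameters.*

*(ii) There is one reading, with centered noise of unknown law, and no estimator is consistent.*

Part (i) shows that the $\tilde O(1/T)$ rate of SME with exact states does not survive sensor noise. The proof is in Appendix D.

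## 4 Concluding Remarks

**Conclusion.** Non-active exploration identifies analytic systems at the optimal rate through any bounded sensor noise. Arbitrarily small relaxations of analyticity or boundedness admit systems with no polynomial rate.

**Limitations.** The constants are not explicit, and they depend on the sensor laws and the dimensions. For uncalibrated sensors, minimizing $J$ is not a convex problem. We make no claim about running time and report no experiments. Theorem 5 is a worst-case statement along a sequence of horizons, and particular non-analytic features may well be easy.

**Future Work.** Open directions include explicit constants for features that involve few coordinates, undelayed output feedback, and hidden coordinates that cannot be eliminated as in Example 1.

## References

- D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* 49, 2021.
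- C. Butucea and M.-L. Taupin. New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* 44:393–421, 2008.
- J. Dedecker, A. Samson and M.-L. Taupin. Estimation in autoregressive model with measurement error. *ESAIM Probab. Stat.* 18, 2014.
- L. Ehrenpreis. Solution of some problems of division, IV. *Amer. J. Math.* 82, 1960.
- K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. *Econometric Theory* 28, 2012.
- J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.
- K. Kato, Y. Sasaki and T. Ura. Inference based on Kotlarski's identity. arXiv:1808.09375, 2018.
- I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 1967.
- H. Mania, M. Jordan and B. Recht. Active learning for nonlinear system identification with guarantees. *JMLR* 23, 2022.
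- N. Musavi, Z. Guo, G. Dullerud and Y. Li. Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. *NeurIPS*, 2024.
- N. Musavi, Z. Guo, G. Dullerud and Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.
- S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. *ACC*, 2019.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- S. Schennach. Estimation of nonlinear models with measurement error. *Econometrica* 72, 2004.
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. *COLT*, 2018.
- M.-L. Taupin. Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.* 29:66–93, 2001.

# Appendix

## Roadmap

- Appendix A proves Theorem 1.
- Appendix B proves Theorems 2, 3 and 4.
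- Appendix C proves Theorem 5.
- Appendix D proves Proposition 1.

## A Proof of Theorem 1

### A.1 A contour lemma

**Lemma 1.** *Let $G$ be the Fourier transform of a probability measure on $\{|x|\le\rho\}\subset\mathbb R^n$. There is $c=c(\rho)$, and for each $a\in(0,1]$ there is $h_a\ge1$, with the following property. For $\zeta\in\mathbb C^n$, put*
$$h=h_a+a|\zeta|+|\operatorname{Im}\zeta|.$$
*Then there is a connected finite union $\Gamma$ of circles and segments, of total length at most $c(|\zeta|+h)$, such that:*

1. *$\Gamma$ contains $0$ and the boundary of a disc that lies in a complex line and contains $\zeta$;*
2. *every $\zeta'\in\Gamma$ satisfies $|\zeta'|\le|\zeta|+ch$, $|\operatorname{Im}\zeta'|\le ch$ and $|G(\zeta')|\ge e^{-ch}$.*

*Proof.* We use $G(0)=1$ and $|G(\zeta)|\le e^{\rho|\operatorname{Im}\zeta|}$.

**Step 1: one wheel.** Let $h>0$, let $b\in\mathbb R^n$ satisfy $|G(b)|\ge e^{-h}$, and let $\omega\in\mathbb C^n$ be a unit vector. Put $K=(16\rho+1)h$. We claim that the line $b+\mathbb C\omega$ contains a circle centered at $b$, of radius in $[3h,4h]$, and a segment from $b$ to this circle, on both of which $|G|\ge e^{-9K}$. We call their union a *wheel*.

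The function $g(z)=G(b+z\omega)/G(b)$ satisfies $g(0)=1$ and $|g|\le e^K$ for $|z|\le16h$. Let $z_1,\dots,z_m$ be its zeros in $|z|\le8h$, with multiplicity. Jensen's formula gives $2^m\le e^K$.

Put $P(z)=\prod_j(1-z/z_j)$. Since $|P|\ge1$ on $|z|=16h$, we have $|g/P|\le e^K$ inside that circle. Thus $K-\log|g/P|$ is nonnegative and harmonic on $|z|<8h$, and equals $K$ at zero. Harnack's inequality gives $|g/P|\ge e^{-2K}$ for $|z|\le4h$.

On the ray of angle $\alpha$, we have $|1-z/z_j|\ge|\sin(\alpha-\arg z_j)|$. The logarithm of this bound has mean $-\log2$ over $\alpha$. Hence $|P|\ge2^{-m}\ge e^{-K}$ on some ray.

On the circle of radius $r$, we have $|1-z/z_j|\ge|r-|z_j||/(8h)$. The logarithm of this bound has mean at least $-\log(16e)$ over $r\in[3h,4h]$. Hence $|P|\ge(16e)^{-m}\ge e^{-6K}$ on some such circle.

On the resulting wheel, $|G|\ge e^{-h-8K}\ge e^{-9K}$.

**Step 2: real centers.** Let $\omega$ be a real unit vector. The entire function $t\mapsto e^{i\rho t}G(t\omega)$ is bounded on the upper half-plane and is not identically zero. Such a function has a convergent logarithmic integral (Garnett, 1981, Chapter II), so
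$$\int_{\mathbb R}\frac{\log(1/|G(t\omega)|)}{1+t^2}\,dt<\infty.$$
The integrand is nonnegative. By dominated convergence, $\int_0^L\log(1/|G(t\omega)|)\,dt=o(L^2)$ as $L\to\infty$.

Fix a finite $a$-net of the real unit sphere. Choose $h_a\ge1$ so that, for all $\omega$ in the net and all $h\ge h_a$,
$$\int_0^{(1+1/a)h}\log(1/|G(t\omega)|)\,dt\le h^2.$$
Every subinterval of $[0,(1+1/a)h]$ of length $h$ then contains a point with $|G(t\omega)|\ge e^{-h}$.

**Step 3: a chain of wheels.** Given $\zeta$, let $h$ be as in the statement and let $\xi=\operatorname{Re}\zeta$. Choose $\omega$ in the net with $|\xi-|\xi|\omega|\le a|\xi|$. Put $j_*=\lfloor|\xi|/(5h)\rfloor$ and $t_0=0$. Since $|\xi|\le h/a$, Step 2 gives points $t_j\in[5jh,5jh+h]$ with $|G(t_j\omega)|\ge e^{-h}$ for $1\le j\le j_*$.

Draw a wheel around each $t_j\omega$ in the line $\mathbb C\omega$. Consecutive centers are between $4h$ and $6h$ apart, and the radii lie in $[3h,4h]$. Therefore consecutive circles meet. Moreover,
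$$|\zeta-t_{j_*}\omega|\le5h+a|\xi|+|\operatorname{Im}\zeta|<6h.$$
Add one more wheel around $t_{j_*}\omega$, with $2h$ in place of $h$, in a complex line through $\zeta$. Its disc contains $\zeta$. The union of these $j_*+2$ wheels has all the stated properties. ∎

### A.2 Proof of the theorem

Let $\kappa$ be the sum of the two norms in (2). Constants below do not depend on $(\mu,\mu',\lambda)$. Call an entire function $F$, depending on this triple, *small* if there is a constant $A$ such that for every $a\in(0,1]$ there is a constant $C_a$ with
$$|F(\zeta)|\le C_a\,\kappa\,e^{a|\zeta|+A|\operatorname{Im}\zeta|}\quad\text{for all }\zeta.\tag{5}$$
Sums of small functions are small. So is the product of a small function with the transform of a probability measure on a fixed ball.

We use two observations about Lemma 1. On $\Gamma$, a small function is bounded by $C_a\kappa e^{c'h}$, where $c'$ does not depend on $a$. Conversely, suppose $|F(\zeta)|\le C_a\kappa e^{c'h}$ for all $a$ and $\zeta$, with $c'\ge1$ independent of $a$. Then $F$ is small, as one sees by replacing $a$ with $a/c'$.

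**Step 1: the two residuals are small.** Let $\sigma$ be supported in a ball of fixed radius $\rho$, with $\|\sigma\|\le\kappa$. Take a smooth cutoff $\chi$ that equals one on this ball and is supported in the ball of radius $\rho+1$. Parseval's identity and the Cauchy–Schwarz inequality give
$$|\hat\sigma(\zeta)|=\Big|\int\chi e^{i\zeta\cdot x}d\sigma\Big|\le C\|\sigma\|\,\|\chi e^{i\zeta\cdot x}\|_{H^n(\mathbb R^n)}\le C'\kappa(1+|\zeta|)^ne^{(\rho+1)|\operatorname{Im}\zeta|}.$$
Hence the transforms of both measures on the right of (2) are small.

**Step 2: $\hat\lambda-\hat\nu$ is small.** Put $N(\zeta)=\hat\nu'(-\zeta)$ and $G=\hat D=\hat\nu N$. The transform of $D*(v\lambda)-B*\lambda$ is the small function
$$W=-iN\,(\hat\nu\nabla\hat\lambda-\hat\lambda\nabla\hat\nu).$$
Wherever $G\ne0$, we have $\nabla(\hat\lambda/\hat\nu)=iWN/G^2$.

Apply Lemma 1 to $G$. On $\Gamma$, this gradient is at most $C_a\kappa e^{c'h}$. The length of $\Gamma$ is at most $c(1+1/a)e^h$, and $\hat\lambda/\hat\nu=1$ at the origin. Integrating along $\Gamma$ and multiplying by $|\hat\nu|\le e^{Rch}$ gives
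$$|\hat\lambda-\hat\nu|\le C_a'\kappa e^{c''h}\quad\text{on }\Gamma,$$
with $c''$ independent of $a$. The maximum principle on the disc of Lemma 1 gives the same bound at $\zeta$.

**Step 3: $\hat\mu-\hat\mu'$ is small.** The transform of $\lambda^\sharp$ is a product of $k+1$ copies of $\hat\lambda$ in separate variables. By telescoping and Step 2, $\widehat{\lambda^\sharp}-\widehat{\nu^\sharp}$ is small. Hence so is
$$(\hat\mu-\hat\mu')\widehat{\nu^\sharp}=\big(\hat\mu\widehat{\lambda^\sharp}-\hat\mu'\widehat{\nu^\sharp}\big)-\hat\mu\big(\widehat{\lambda^\sharp}-\widehat{\nu^\sharp}\big).$$
Apply Lemma 1 to $\widehat{\nu^\sharp}$. Dividing on $\Gamma$ gives $|\hat\mu-\hat\mu'|\le C_a\kappa e^{c'h}$ there. The maximum principle again gives the bound at $\zeta$.

**Step 4: testing against $\psi$.** Let $\sigma=\mu-\mu'$, and let $A\ge R$ be a constant for which $\hat\sigma$ satisfies (5). For some $b\in(0,1]$, the function $\psi$ extends holomorphically to a neighborhood of $Q^d$, where
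$$Q=\{z\in\mathbb C:\ |\operatorname{Re}z|\le A+2,\ |\operatorname{Im}z|\le b\}.$$
Cauchy's formula gives
$$\int\psi\,d\sigma=\frac1{(2\pi i)^d}\int_{(\partial Q)^d}\psi(z)I(z)\,dz,\qquad I(z)=\int\prod_j\frac1{z_j-x_j}\,d\sigma(x).$$
Let $\omega_j=1,-1,-i,i$ when $z_j$ lies on the right, left, top or bottom side of $Q$, respectively. Then $(z_j-x_j)^{-1}=\omega_j\int_0^\infty e^{-\omega_jt(z_j-x_j)}dt$, so
$$|I(z)|\le\int_{[0,\infty)^d}e^{-\sum_jt_j\operatorname{Re}(\omega_jz_j)}\,|\hat\sigma(-i\omega_1t_1,\dots,-i\omega_dt_d)|\,dt.$$
Use (5) with $a=b/2$. A coordinate on a vertical side contributes a factor at most $e^{-(A+2)t_j+(a+A)t_j}\le e^{-t_j}$. On a horizontal side, $-i\omega_jt_j$ is real, so the factor is at most $e^{-bt_j/2}$. Thus $|I(z)|\le C_a\kappa(2/b)^d$, which proves (2). ∎

## B Proofs for Theorems 2, 3 and 4

We use Theorem 3.5 of Pinelis (1994). A sum of at most $T$ martingale differences in a separable Hilbert space, each of norm at most $b$, has norm greater than $r$ with probability at most $2e^{-r^2/(2Tb^2)}$. Consequently,
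$$\text{such a sum, divided by }T,\text{ has norm at most }b\varepsilon\tag{6}$$
except with probability $\delta/(2k+5)$. We apply (6) at most $2k+5$ times and work on the intersection of these events.

### B.1 Proof of Theorem 2

Let $\mathcal G_t$ be generated by all of $w$ and $\eta$, and by $(v_r,v_r')_{r<t}$. By induction, $x_{t+k}$ and $u_{t+k-1}$ are $\mathcal G_t$-measurable, and hence so is $s_t$. The noise $\tilde s_t-s_t$ has law $\nu^\sharp$, is independent of $\mathcal G_t$ and is $\mathcal G_{t+k+1}$-measurable.

Along each residue class modulo $k+1$, the terms $\delta_{\tilde s_t}-\delta_{s_t}*\nu^\sharp$ are therefore martingale differences of norm at most 2. Applying (6) to each class gives
$$\|M_T-\mu_T*\nu^\sharp\|\le(2k+2)\varepsilon.\tag{7}$$

For an uncalibrated pair, note that $y_t-y_t'=v_t-v_t'$. Two more applications of (6) give $\|D_T-D\|\le2\varepsilon$ and $|\bar v|\le R\varepsilon$, where $\bar v=\frac1T\sum v_t$. Also,
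$$B_T-B=\frac1T\sum\big(y_t\delta_{v_t-v_t'}-x_tD-B\big)-\bar y\,(D_T-D)-\bar vD.$$
The summands are martingale differences of norm at most $4R$, and $|\bar y|\le2R$. One more application gives $\|B_T-B\|\le9R\varepsilon$. Thus, for all $\lambda\in\mathcal P_{n_x}$,
$$\|(D_T-D)*(v\lambda)-(B_T-B)*\lambda\|\le11R\varepsilon.\tag{8}$$

By (7), (8) and $D*(v\nu)=B*\nu$, we have $J(\nu,\mu_T)\le(2k+2+11R)\varepsilon$. Hence $\mu_T\in\mathcal M_T$.

Now let $\mu\in\mathcal M_T$, with witness $\lambda$, and take $\mu'=\mu_T$ in (2). By (7) and (8), the two norms there sum to at most $2(2k+2+11R)\varepsilon$, and Theorem 1 gives the claim. For a calibrated sensor, $\lambda=\nu$, so the second norm vanishes and only (7) is needed. ∎

### B.2 Excitation

The next lemma adapts the small-ball argument of Musavi et al. (2024) to order $k$ and to measurable policies. Let $\mathcal H_t$ be generated by all sensor noises, by $(w_r)_{r<t-k}$ and by $(\eta_r)_{r<t}$.

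**Lemma 2.** *Suppose Assumption 2 holds and $|z_t|\le R$ for all $t$. Suppose also that $\phi$ is continuous and that $\omega^\top\phi$ has a Lebesgue-null zero set for every unit vector $\omega$. Then*
$$\mathbb E[\phi(z_t)\phi(z_t)^\top\mid\mathcal H_t]\succeq\gamma I\qquad(t\ge k),$$
*where $\gamma>0$ depends only on $\phi$, $R$ and a lower bound $p>0$ for $(p_wp_\eta)^k$.*

*Proof.* Condition on $\mathcal H_t$. The vector $(x_t,u_t,\dots,x_{t+k-1},u_{t+k-1})$ is obtained from $(w_{t-k},\eta_t,\dots,w_{t-1},\eta_{t+k-1})$ by adding to each entry a function of the preceding entries. By Fubini's theorem, this bijection preserves Lebesgue measure. So the conditional law of $z_t$ dominates a measure on $\{|z|\le R\}$ that has mass $p$ and density at most one.

There is $s>0$ such that the set $\{|z|\le R:|\omega^\top\phi(z)|<s\}$ has volume at most $p/2$ for all unit $\omega$. Otherwise, take violating sequences $s_j\to0$ and $\omega_j\to\omega$. Each set $\{|z|\le R:|\omega^\top\phi(z)|\le s_j+b_\phi|\omega_j-\omega|\}$ would have volume above $p/2$, so the zero set of $\omega^\top\phi$ would not be null.

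Hence $|\omega^\top\phi(z_t)|\ge s$ with conditional probability at least $p/2$. Take $\gamma=ps^2/2$. ∎

Under Assumption 1 the lemma applies, because a nonzero real-analytic function has a null zero set. The vector $z_t$ is $\mathcal H_{t+k}$-measurable. Applying (6) to the $k$ residue classes modulo $k$ gives, for $T\ge2k$,
$$\frac1T\sum\phi(z_t)\phi(z_t)^\top\succeq\Big(\frac\gamma2-2kb_\phi^2\varepsilon\Big)I.\tag{9}$$
The vector $z_t$ is also a function of the sensor noises, $\eta$ and $(w_r)_{r<t}$. A last application of (6) gives
$$\Big|\frac1T\sum w_t\phi(z_t)^\top\Big|\le Rb_\phi\varepsilon.\tag{10}$$

### B.3 Proof of Theorems 3 and 4

Since $\mu_T\in\mathcal M_T$, inequality (10) shows that $\theta_*\in\Theta_T$. The minimizer $\tilde\mu_T$ also belongs to $\mathcal M_T$, so the normal equations give $\hat\theta_T\in\Theta_T$.

Let $\theta\in\Theta_T$, with witness $\mu$, and put $\Sigma_\mu=\int\phi\phi^\top d\mu$. Apply Theorem 2 to the entries of $\phi\phi^\top$ and $x^+\phi^\top$. By (9), $\Sigma_\mu\succeq(\gamma/4)I$ once $T\ge C\log(2/\delta)$. Furthermore,
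$$(\theta-\theta_*)\Sigma_\mu=\int(x^+-\theta_*\phi)\phi^\top d\mu-\int(x^+-\theta\phi)\phi^\top d\mu.$$
By (10) and Theorem 2, the first integral has norm at most $Rb_\phi\varepsilon+C'(1+|\theta_*|)\varepsilon$. The second has norm at most $Rb_\phi\varepsilon$. Therefore $|\theta-\theta_*|\le C''(1+|\theta_*|)\varepsilon$ throughout $\Theta_T$. Both theorems follow. ∎

## C Proof of Theorem 5

We hide a change of $\vartheta$ in the phase of a small, rapid oscillation of $f$, and then use Le Cam's two-point method.

In case (a), set $g(\tau)=\tau$ and $E_n(x)=\cos nx$. In cases (b) and (c), set $g(\tau)=\cos\tau$ and let $E_n$ be the Chebyshev polynomial of degree $n$. In all cases, $E_n(g(\tau))=\cos n\tau$.

### C.1 Two nearly indistinguishable systems

Let $q$ be a smooth symmetric density and put
$$\chi(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}q(y_0-\tau)\,dy_0,\qquad\text{so that}\qquad\sum_{l\in\mathbb Z}\chi(\tau+2\pi l)=\frac1{2\pi}.\tag{11}$$
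Let $\mathsf Q$ be the product of the law of $g(\tau)$, for $\tau\sim\chi$, with two uniform laws on $[-1,1]$. Let $\mathcal W$ be the family of centered laws that are at most $\pi\mathsf Q$.

**Lemma 3.** *Let $n,m\ge2$ be integers, let $b\ge1$, and let $A\in(0,1]$. Let $p$ be a smooth function such that the derivatives of $g$ and $p\circ g$ of each order $l\ge1$ are bounded by $b^l$. Suppose that*
$$\|q^{(l)}\|_{L^1}\le\Lambda^l\quad(1\le l\le m),\qquad\Lambda\,(e^{bm/n}-1)\le m/10.\tag{12}$$
*Then there are two laws in $\mathcal W$ for $(X,S,W)$, both with $W$ uniform and independent of $(X,S)$, with the following property. Use $\vartheta=0$ with the first law and $\vartheta=A/2$ with the second. The resulting laws of two readings of*
$$\big(X,\ S,\ p(X)+AE_n(X)+\vartheta S+W\big)$$
*are within $8e^{-m/2}$ in total variation.*

*Proof.* **Step 1: the two laws.** Take independent variables $S,W$ uniform on $[-1,1]$, $U$ uniform on $[-\frac12,\frac12]$, and a fair sign. Set
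$$\beta=\pm\arccos(U+S/2)\ \text{ under the first law},\qquad\beta=\pm\arccos U\ \text{ under the second}.$$
Given these variables, let $\tau$ equal $\tau_l=(\beta+2\pi l)/n$ with probability $(2\pi/n)\chi(\tau_l)$, for $l\in\mathbb Z$. By (11), these probabilities sum to one. Put $X=g(\tau)$.

Given $S$, the density of $\beta$ is at most $1/2$, so the density of $\tau$ is at most $\pi\chi$. If $g(\tau)=\tau$, then $X$ is symmetric. If $g=\cos$, then (11) shows that, given $\beta$, the angle $\tau$ is uniform on $n$ equally spaced points modulo $2\pi$. In both cases $\mathbb EX=0$. Thus both laws belong to $\mathcal W$.

Since $E_n(X)=\cos\beta$, under both hypotheses the third coordinate equals
$$p(X)+c,\qquad c=A(U+S/2)+W.$$

**Step 2: the phase is nearly invisible.** Condition on $S,U,W$ and the sign. The readings of $S$ are then independent of the other readings and have the same law under both hypotheses. For a Borel set $\mathcal E\subset\mathbb R^4$, put
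$$F(\tau)=\chi(\tau)\int_{\mathcal E}\prod_{i=1}^2q\big(y_i-g(\tau)\big)\prod_{i=3}^4q\big(y_i-p(g(\tau))-c\big)\,dy.$$
The other four readings lie in $\mathcal E$ with conditional probability $(2\pi/n)\sum_lF(\tau_l)$. Poisson summation gives
$$\Big|\frac{2\pi}n\sum_lF(\tau_l)-\int F\Big|\le\sum_{j\ne0}|\hat F(jn)|\le4n^{-m}\|F^{(m)}\|_{L^1}.\tag{13}$$
This is justified because $F$ and its first $m$ derivatives are integrable, by the following computation.

Insert the integral (11) for $\chi$. The integrand of $F$ becomes a product of five translates of $q$. Faà di Bruno's formula writes its $m$-th derivative as a sum over partitions $\Pi$ of $\{1,\dots,m\}$, with each block assigned to one of the five factors. In each term, the derivatives of the shifts contribute at most $b^m$. Integrate over $y_1,\dots,y_4$, then over $\tau$, and then average over $y_0$. This gives
$$\|F^{(m)}\|_{L^1}\le b^m\sum_\Pi(5\Lambda)^{|\Pi|}.$$
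The sum is the $m$-th moment of a Poisson variable with mean $5\Lambda$. For $y\ge0$ and $s>0$ we have $y^m\le(m/(es))^me^{sy}$, so the sum is at most $(m/(es))^m\exp(5\Lambda(e^s-1))$. Take $s=bm/n$. By (12), the right side of (13) is at most $4e^{-m/2}$.

The value $\int F$ is the same under both hypotheses. The two conditional laws are therefore within $8e^{-m/2}$, and averaging completes the proof. ∎

### C.2 Construction of the feature and the noise

We take
$$f(x)=x+\sum_{j\ge1}A_j\big(E_{n_j}(x)-E_{n_j}(0)\big),\qquad A_j=e^{-m_j/j}.$$
Suppose that the terms before the $j$-th have been chosen, and let $p_j$ be the partial sum, including $x$. Since $p_j\circ g$ is $g$ plus a trigonometric polynomial, the derivative bounds of Lemma 3 hold for some $b_j$.

We first choose the ratio $r_j=m_j/n_j$, and put $a_j=10(e^{b_jr_j}-1)$.

- In case (a), take a rational $r_j>0$ so small that $a_j\le2^{-j}v_0$.
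- In cases (b) and (c), take $r_j=j^2$.

We then take integers $m_j,n_j\ge2$ with this ratio, large enough for the requirements below. In all cases, with $m_0=1$, we require
$$m_j\ge j(m_{j-1}+j),\qquad A_jn_j^2\le2^{-j-1}.\tag{14}$$
Condition (12) holds at stage $j$ provided that
$$\|q^{(l)}\|_{L^1}\le(m_j/a_j)^l\qquad(1\le l\le m_j).\tag{15}$$

In cases (a) and (c), let $q$ be the density of $\sum_j\xi_j$. Here the $\xi_j$ are independent, and $\xi_j$ is a sum of $m_j$ independent uniform variables on $[-a_j/m_j,a_j/m_j]$. The derivative of each such uniform density is a measure of total variation $m_j/a_j$. Placing one derivative on each of $l$ factors proves (15). Since $m_j\to\infty$, it also shows that $q$ is smooth.

**Case (a).** Since $|\xi_j|\le a_j$, the density $q$ is supported in $[-v_0,v_0]$. The inequality $y^l\le l!\,e^y$, with $y=m_j/(2j)$, gives
$$A_jn_j^l\le l!\,(2j/r_j)^l\,e^{-m_j/(2j)}.$$
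Because $L_l\to\infty$, the supremum over $l$ of $(2j/(r_jL_l))^l$ is finite. For large $m_j$ we therefore have $A_jn_j^l\le2^{-j}l!\,L_l^l$ for all $l\ge1$. Summing over $j$ gives the required derivative bounds.

**Case (b).** Here $A_j=e^{-jn_j}$ and $|E_n(z)|\le(2|z|+1)^n$, so $f$ is entire. For a Gaussian density of variance $\sigma^2$, the $L^2$ norms of the Hermite polynomials give $\|q^{(l)}\|_{L^1}\le\sigma^{-l}\sqrt{l!}$. Thus (15) holds once $\sqrt{m_j}\ge a_j/\sigma$.

**Case (c).** Again $f$ is entire. Since $\operatorname{Var}\xi_j=a_j^2/(3m_j)$, we can take $m_j$ so large that
$$\mathbb P(|\xi_j|>2^{-j}v_0)\le2^{-j}H(v_0+a_1+\dots+a_j).$$
The series $\sum\xi_j$ then converges almost surely by the Borel–Cantelli lemma. Given $r\ge v_0$, let $j_*$ be the first index with $v_0+a_1+\dots+a_{j_*}>r$. If $|\sum\xi_j|>r$, then $|\xi_j|>2^{-j}v_0$ for some $j\ge j_*$. This has probability at most $H(r)$.

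### C.3 The pair is hard

**Exact states.** The law $\mathsf Q$ has bounded support and a density $\varrho$. Choose $K\ge1$ with $\int_{\{\pi\varrho>K\}}\pi\varrho\le1/2$. Every law in $\mathcal W$ then has $p_w\ge1/(2K)$.

By (14), $f'\ge1/2$ on $\mathbb R$ in case (a), and on $[-1,1]$ in the other cases. So $f$ is either strictly increasing or entire and nonconstant. Every nontrivial linear combination of $f(x^1)$ and $x^2$ therefore has a null zero set. Lemma 2, (9) and (10) give the stated uniform rate for LSE from exact states.

**Noisy readings.** Apply Lemma 3 at stage $j$, with $p=p_j-A_jE_{n_j}(0)$, and use its two laws as the law of $w_t$. By (14), the later terms of $f$ sum to at most $2e^{-m_j}$ in absolute value on the support of $X$. Under each hypothesis, restoring these terms changes the law of the readings by at most $2\|q'\|_{L^1}e^{-m_j}$ in total variation. For large $j$, the two laws of the readings of $(x_t^1,x_t^2,x_{t+1}^3)$ are therefore within $10e^{-m_j/2}$.

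These blocks are i.i.d. for $t\ge1$. The remaining data are the inputs and the readings of $x_0$ and $x_1^3$. They carry no further information about the hypothesis. At horizon $T_j=\lfloor e^{m_j/2}/30\rfloor$, the two laws of all the data are thus within $1/3$ in total variation.

The two parameters differ by $A_j/2$. Hence every estimator errs by at least $A_j/4$ with probability at least $1/3$ under one of them. Finally,
$$\frac{\log(4/A_j)}{\log T_j}=\frac{m_j/j+\log4}{m_j/2+O(1)}\longrightarrow0.$$
For each $\alpha>0$, we conclude that $A_j/4\ge T_j^{-\alpha}$ for all large $j$. ∎

**Remark 1.** The total variation bound of Lemma 3 holds unchanged with $S\equiv1$. Case (b) then applies to the scalar regression $Y=f(X)+\vartheta+\xi$, with $X$ observed in Gaussian noise. For this entire $f$, no estimator attains a polynomial rate uniformly over design laws bounded by $\pi$ times the arcsine law.

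## D Proof of Proposition 1

**(i)** Take $x_{t+1}=\vartheta u_t+w_t$, with $u_t,w_t$ i.i.d. uniform on $[-1,1]$. Let both sensors have density $q(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Since $\int((\sqrt q)')^2=\pi^2/4$, we have
$$\int\big(\sqrt{q(v-s)}-\sqrt{q(v)}\big)^2dv\le\pi^2s^2/4.$$
Compare $\vartheta=0$ with $\vartheta=1/(7\sqrt T)$. Given $u$ and $w$, each of the $2T$ affected readings shifts by at most $1/(7\sqrt T)$. Squared Hellinger distance is subadditive over products, so the total variation distance is at most $\pi/(7\sqrt2)<1/3$. The two-point argument of Appendix C.3 gives the claim.

**(ii)** Take $x^1_{t+1}=w^1_t$ and $x^2_{t+1}=\vartheta\sin x^1_t+w_t^2$, with independent noise coordinates. Let $w^2$, $v^2$ and $U$ be uniform on $[-1,1]$, let $V$ be uniform on $[-2\pi,2\pi]$, and let $Z$ be uniform on $\{-\pi,\pi\}$, all independent. Compare the two models
$$\vartheta=1,\quad w^1\sim U,\quad v^1\sim V+Z,\qquad\text{and}\qquad\vartheta=-1,\quad w^1\sim U+Z,\quad v^1\sim V.$$
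Since $-\sin(U+Z)=\sin U$, the i.i.d. blocks $(y^1_t,y^2_{t+1})$, for $t\ge1$, have the same law in both models. The only reading whose law differs is $y^1_0$, which is independent of the rest. Its two laws are at total variation distance $1/4$. Hence, at every horizon, each estimator errs by at least $1$ with probability at least $3/8$ in one of the two models. ∎
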